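\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tens}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\tA}{\tens{A}}
\newcommand{\tY}{\tens{Y}}
\newcommand{\tQ}{\tens{Q}}
\newcommand{\mA}{\mat{A}}
\newcommand{\mI}{\mat{I}}
\newcommand{\mK}{\mat{K}}
\newcommand{\mL}{\mat{L}}
\newcommand{\mM}{\mat{M}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mR}{\mat{R}}
\newcommand{\mW}{\mat{W}}
\newcommand{\mX}{\mat{X}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\wh}{\widehat}
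\newcommand{\FN}[1]{\|#1\|_F}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\diag}{diag}

\title[Hardness of improving on the truncated tubal SVD]{Beyond Eckart-Young: Improving the Worst-Case Guarantee of the Truncated Tubal SVD is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truncating the tubal SVD gives best low-rank approximations exactly when the rows of the underlying transform are orthogonal. For any other transform, its Frobenius error exceeds the optimum by a factor of at most the condition number of the transform. We prove that no polynomial-time algorithm has a better guarantee in terms of the condition number, unless $\mathrm{P}=\mathrm{NP}$. For every rational $\kappa>1$ and every small $\varepsilon>0$, we construct a single real transform of condition number $\kappa$ under which it is NP-hard to approximate the optimal error within a factor $\kappa-\varepsilon$. This holds for the t-rank, the multirank and the implicit rank. The transform and the tube length depend only on $\kappa$ and $\varepsilon$, while the target rank is part of the input.
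\end{abstract}
\maketitle

\section{Introduction}

For a matrix $\mA$ and a target rank $r$, the problem
\[
    {\min}_{\rank(\mY)\le r}\FN{\mA-\mY}
\]
is solved by keeping the $r$ leading terms of the singular value decomposition (SVD) of $\mA$~\cite{EY}. Most tensor formats have no counterpart of this theorem. Best approximation in the CP format is NP-hard already in rank one~\cite{HL}, and the SVD-based algorithms for the Tucker and Tensor-Train formats are only quasi-optimal~\cite{DDV,Oseledets}.

The tubal framework~\cite{KM,KKA} is an exception. An invertible matrix $\mM$ is applied to every tube of a third order tensor, and the frontal slices of the result are then treated as independent matrices. Their SVDs form the tubal SVD (tSVDM). Its truncations are best approximations when $\mM$ is the Fourier matrix~\cite{KM} or any nonzero multiple of a unitary matrix~\cite{KHAN}. Mor~\cite{Mor} proved that they are best approximations for all multiranks if and only if the rows of $\mM$ are orthogonal. Hoyos and Kileel~\cite{HK} extended this characterization to matrices over finite-dimensional $*$-algebras.

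These results concern one algorithm. Where it fails to be optimal, truncation is still within a factor $\kappa(\mM)=\|\mM\|_2\|\mM^{-1}\|_2$ of the optimum. The proof takes one line, and the algorithm ignores all interaction between the slices. One might expect a method designed for the given transform to do much better. This leads to the question:
\begin{flushright}
\emph{Outside the Eckart-Young family, can an efficient algorithm guarantee more than truncation does?}
\end{flushright}
We show that, in the worst case over transforms of a given condition number, the answer is no unless $\mathrm P=\mathrm{NP}$.

\subsection{Contributions}
For every rational $\kappa>1$ and every small $\varepsilon>0$, we construct a transform with $\kappa(\mM)=\kappa$ under which approximation within a factor $\kappa-\varepsilon$ is NP-hard (Theorem~\ref{thm:main}). The transform is fixed before the input is given, so an algorithm may be tailored to it and may take any amount of time as a function of the tube length. The target rank is part of the input. Assuming $\mathrm P\ne\mathrm{NP}$, this determines the worst-case approximation threshold exactly for every $\kappa\ge1$, with the Eckart-Young theorem as the case $\kappa=1$. The same threshold follows for low-rank approximation of matrices under general quadratic weights (Corollary~\ref{cor:matrix}).

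The closest hardness results concern matrices with entrywise weights. Gillis and Glineur~\cite{GG} proved NP-hardness at inverse-polynomial accuracy, and Razenshteyn, Song and Woodruff~\cite{RSW} gave parameterized algorithms and conditional lower bounds. In those reductions the weights encode the instance, and the hardness factor does not match the guarantee of an algorithm. Our statement is of the kind known as approximation resistance, after H\aa stad~\cite{Hastad}.

The general scheme of our proof comes from~\cite{GRSW,BRS}: the constraints of a two-player game define a subspace, and a code separates coordinate vectors from spread vectors. Two obstacles are specific to our setting.

First, a rank constraint limits only the total number of labels in use, and cannot enforce one label per question. We overcome this by combining biased long codes~\cite{DS} at many widely separated biases (Lemma~\ref{lem:scales}).

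Second, the subspace must be independent of the game, and no constant factor may be lost in making it so. We overcome this by storing the game in the singular vectors of the slices, along spliced random walks (Lemma~\ref{lem:walks}). The use of walks is inspired by Dinur's gap amplification~\cite{Dinur}, and their steps come from a quantum expander built as in~\cite{Harrow}.

\section{Preliminaries and Notation}

All vectors, matrices and tensors are real. We write $[n]=\{1,\dots,n\}$. The symbol $\EE_z$ denotes the uniform average over a finite set, and $\one[\cdot]$ is the indicator of a condition.

\subsection{Linear Algebra}
We write $|\cdot|_1$ and $|\cdot|_2$ for the usual vector norms, and $\|\cdot\|_2$ and $\FN{\cdot}$ for the spectral and Frobenius norms. A matrix with orthonormal columns is called an \textbf{isometry}. We use Bessel's inequality for functions with values in a Hilbert space: if the scalar functions $\chi_c$ are orthonormal in $L_2(\nu)$, then $\sum_c\|\int\chi_cX\,d\nu\|^2\le\int\|X\|^2d\nu$.

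\subsection{The Tubal Tensor Framework}
Let $\tA\in\RR^{m\times p\times n}$ have frontal slices $\mA_1,\dots,\mA_n$. For $\mM\in\RR^{n\times n}$, the tensor $\tA\times_3\mM$ has slices $\sum_l\mM_{k,l}\mA_l$. For an invertible $\mM$, called the \textbf{transform}, we write $\wh\tA=\tA\times_3\mM$ and denote its slices by $\wh\mA_k$.

Following~\cite{KHAN}, the \textbf{multirank} of $\tA$ is the list of the numbers $\rank(\wh\mA_k)$. The \textbf{t-rank} is their maximum and the \textbf{implicit rank} is their sum. A \textbf{rank constraint} $\mathsf r$ is an upper bound on one of these three quantities, and
\[
    \opt_{\mM}(\tA,\mathsf r)=\min\{\FN{\tA-\tY}:\tY\text{ satisfies }\mathsf r\}.
\]
The \textbf{truncation} $\tA_{\mathsf r}$ is obtained by truncating the SVDs of the slices $\wh\mA_k$ and transforming back. For the implicit rank, one keeps the largest singular values among all slices. In each case, the matrix Eckart-Young theorem shows that $\tA_{\mathsf r}$ minimizes $\FN{\wh\tA-\wh\tY}$ subject to $\mathsf r$.

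\subsection{Colorings, Games and Expanders}
We rely on three published results.

\begin{theorem}[\cite{Petrank,FHKS}]\label{thm:color}
There is $\gamma>0$ for which it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.
\end{theorem}
We call graphs of the second kind \textbf{far}.

In a \textbf{game}, a referee sends a random pair of questions to two players who cannot communicate. Acceptance is a function of the questions and the answers, and the \textbf{value} is the largest acceptance probability. In the $t$-fold repetition, $t$ independent pairs are sent at once and all $t$ pairs of answers must be accepted.

\begin{theorem}[Raz~\cite{Raz}]\label{thm:raz}
If a game has value at most $1-\gamma'<1$, then its $t$-fold repetition has value at most $c_0^t$, where $c_0<1$ depends only on $\gamma'$ and the number of possible answers.
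\end{theorem}

The last result is the expansion of the standard Cayley graphs of $SL_2(\mathbb F_q)$, stated in terms of representations.

\begin{theorem}[Selberg; see {\cite[Theorem 4.4.2]{Lubotzky}}]\label{thm:selberg}
There is a constant $C_0$ with the following property. Let $q$ be prime and let $SL_2(\mathbb F_q)$ act orthogonally on a Euclidean space. If each of
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$
moves a vector by at most $\epsilon$, then this vector is within $C_0\epsilon$ of its average over the group.
\end{theorem}

\section{Results}

We first record the standard guarantee for truncation.

\begin{proposition}\label{prop:upper}
For every transform $\mM$, tensor $\tA$ and rank constraint $\mathsf r$,
\[
    \FN{\tA-\tA_{\mathsf r}}\le\kappa(\mM)\opt_\mM(\tA,\mathsf r).
\]
\end{proposition}
\begin{proof}
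If $\tY$ satisfies $\mathsf r$, then $\FN{\tA-\tA_{\mathsf r}}\le\|\mM^{-1}\|_2\FN{\wh\tA-\wh\tY}\le\kappa(\mM)\FN{\tA-\tY}$.
\end{proof}

Our main result is the matching lower bound for all efficient algorithms.

\begin{theorem}\label{thm:main}
Let $\kappa>1$ be rational and let $0<\varepsilon<\kappa-1$. There are an integer $n$ and an orthogonal projection $\mPi\in\QQ^{n\times n}$ such that the transform
\[
    \mM=\mI+(\kappa-1)\mPi
\]
has condition number $\kappa$ and the following property. Given $\tA\in\QQ^{m\times m\times n}$, a rank constraint $\mathsf r$ and a rational $\tau>0$, it is NP-hard to distinguish between
\[
    \opt_\mM(\tA,\mathsf r)\le\tau
    \qquad\text{and}\qquad
    \opt_\mM(\tA,\mathsf r)>(\kappa-\varepsilon)\tau .
\]
This holds separately for t-rank, multirank and implicit rank constraints.
\end{theorem}

Under this transform, a transform domain residual whose tubes lie in the range of $\mPi$ costs $\kappa$ times less than one whose tubes lie in its kernel. We use slices whose nonzero singular values are all equal, so that there are many truncations. The main step is to show that it is hard to tell whether some truncation has a cheap residual or all have expensive ones.

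\begin{lemma}\label{lem:gap}
For every $\delta\in(0,1)$ there are an integer $n$, an orthogonal projection $\mPi\in\QQ^{n\times n}$ other than $\mat 0$ and $\mI$, and a polynomial-time algorithm with the following behavior. Given a $5$-regular graph $G$, it outputs rational matrices $\mL_k\mR_k^\T$ and integers $0\le s_k\le H$ for $k\in[n]$, where $\mL_k,\mR_k\in\RR^{m\times H}$ are isometries and $s=\sum_ks_k>0$. For matrices $\mP_1,\dots,\mP_n\in\RR^{H\times H}$, let $\tQ$ be the tensor with slices $\mL_k\mP_k\mR_k^\T$.
\begin{enumerate}
    \item[(a)] If $G$ is $3$-colorable, there are orthogonal projections $\mP_k$ of ranks $s_k$ with $\FN{\tQ\times_3\mPi}^2\ge(1-\delta)s$.
    \item[(b)] If $G$ is far, then $\FN{\tQ\times_3\mPi}^2\le\delta s$ for all symmetric $\mat0\preceq\mP_k\preceq\mI$ with $\sum_k\tr\mP_k=s$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
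Apply Lemma~\ref{lem:gap} with a small rational $\delta$. Then $\kappa(\mM)=\kappa$, and
\[
    \mM^2=\mI+(\kappa^2-1)\mPi,\qquad \mM^{-2}=\mI-(1-\kappa^{-2})\mPi .
\]
Define $\tA$ by $\wh\mA_k=\mL_k\mR_k^\T$. Let $e_{\rm mult}$ be its optimal error for the multirank $(H-s_k)_k$, and let $e_{\rm imp}$ be its optimal error for the implicit rank $nH-s$. For any orthogonal projections $\mP_k$ of ranks $s_k$, the choice $\wh\tY=\wh\tA-\tQ$ satisfies both constraints, and $\FN{\tQ}^2=s$. Hence $e_{\rm imp}\le e_{\rm mult}\le\sqrt s$.

If $G$ is $3$-colorable, the projections from (a) give
\begin{equation}\label{eq:yes}
    e_{\rm mult}^2\le s-(1-\kappa^{-2})(1-\delta)s\le\kappa^{-2}(1+\kappa^2\delta)s .
\end{equation}

Suppose that $G$ is far, and let $\tY$ have implicit rank at most $nH-s$. The kernels of the matrices $\mL_k^\T\wh\mY_k\mR_k$ have total dimension at least $s$. Choose orthogonal projections $\mP_k$ onto subspaces of these kernels, with total rank $s$. Then $\langle\tQ,\wh\tY\rangle_F=0$ and $\langle\tQ,\wh\tA\rangle_F=s$. Since $\mM$ is symmetric, (b) gives
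\[
    s=\langle\tQ\times_3\mM,\ \tA-\tY\rangle_F\le\sqrt{(1+\kappa^2\delta)s}\;\FN{\tA-\tY}.
\]
Therefore
\begin{equation}\label{eq:no}
    e_{\rm imp}^2\ge s/(1+\kappa^2\delta).
\end{equation}

For the t-rank, let $b=\kappa\sqrt s$, and let $\Lambda>b$ be the least integer with $b^2/(\Lambda-b)\le\delta\sqrt s$. Replace $\wh\mA_k$ by the block diagonal matrix $\diag(\wh\mA_k,\Lambda\mI_{s_k},\mat0)$ of order $m+H$. Let $e_{\rm t}$ be the optimal error of the new tensor for t-rank $H$. Padding approximants in the same way shows that $e_{\rm t}\le e_{\rm mult}$.

Conversely, take an optimal approximant of the padded tensor. Its transform domain residual has norm at most $\kappa e_{\rm t}\le b$. Denote the blocks of the $k$-th slice of this residual by $\mat E_k^{ij}$. The matrix $\Lambda\mI-\mat E_k^{22}$ is invertible, so the Schur complement
\[
    \wh\mA_k-\mat E_k^{11}-\mat E_k^{12}(\Lambda\mI-\mat E_k^{22})^{-1}\mat E_k^{21}
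\]
has rank at most $H-s_k$. The last terms form a tensor of norm at most $b^2/(\Lambda-b)$. The blocks $\mat E^{11}_k$ form a subtensor of the residual, whose inverse transform has norm at most $e_{\rm t}$. As $\|\mM^{-1}\|_2=1$, we get $e_{\rm mult}\le e_{\rm t}+\delta\sqrt s$.

Thus all three optimal errors are at most $\kappa^{-1}(1+\kappa^2\delta)^{1/2}\sqrt s$ if $G$ is $3$-colorable, and at least $((1+\kappa^2\delta)^{-1/2}-\delta)\sqrt s$ if $G$ is far. Fix $\delta$ so that the ratio of these bounds exceeds $\kappa-\varepsilon/2$, and take a rational $\tau$ just above the first bound. Theorem~\ref{thm:color} completes the proof.
\end{proof}

The rest of this section proves Lemma~\ref{lem:gap} from three ingredients.

\subsection{A Projection that Tests Colorings}
Replace $G$ by six disjoint copies of itself. This preserves both $3$-colorability and being far. Let $V$ be the set of arcs, that is, edges with an orientation. The tail of an arc is its end $0$, and the head is its end $1$. A \textbf{label} is a pair $\lambda=(\lambda^0,\lambda^1)$ of distinct colors from $[3]$, and $\Sigma$ is the set of the six labels.

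Let $\mathrm{rev}$ reverse arcs, and let $\mathrm{rot}$ cyclically permute the five arcs leaving each vertex. Let $\Theta=\{0,1\}\times\mathbb Z_5\times\{0,1\}$. For $\theta=(o_0,j,o_1)\in\Theta$ and $\sigma\in\{0,1\}$, put
\[
    \phi_\theta=\mathrm{rev}^{o_1}\circ\mathrm{rot}^j\circ\mathrm{rev}^{o_0},
    \qquad \pi_{\theta,\sigma}(\lambda)=\lambda^{o_\sigma}.
\]
Then $\phi_\theta$ is a permutation of $V$, and end $o_0$ of an arc $v$ is end $o_1$ of $\phi_\theta v$. We write $\phi_\theta^0$ for the identity and $\phi_\theta^1=\phi_\theta$.

For each color $y$, define a vector on $\{0,1\}\times\Sigma$ by
$d_{\theta,y}(\sigma,\lambda)=(-1)^\sigma\one[\pi_{\theta,\sigma}(\lambda)=y]$.
These three vectors have disjoint supports of size four. Hence
\[
    \mK_\theta=\mI-\tfrac14{\sum}_{y=1}^3d_{\theta,y}d_{\theta,y}^\T
\]
is an orthogonal projection. It does not depend on $G$.

Fix $t\ge1$. For tuples $\theta\in\Theta^t$ and $\sigma\in\{0,1\}^t$, let $\phi_\theta^\sigma$ and $\pi_{\theta,\sigma}$ act coordinatewise, and let $\mK_\theta=\bigotimes_i\mK_{\theta_i}$. For $f:\{0,1\}^t\times V^t\to\RR^{\Sigma^t}$, define
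\[
    f_{v,\theta}(\sigma,\lambda)=f(\sigma,\phi_\theta^\sigma v)_\lambda,
    \qquad
    N(f)^2=2^{-t}\,\EE_{v,\theta}\,|\mK_\theta f_{v,\theta}|_2^2 .
\]
Then $N$ is a seminorm, and $N(f)^2\le\EE_{\sigma,v}|f(\sigma,v)|_2^2$.

\begin{lemma}\label{lem:test}
There is an absolute constant $c_0<1$ for which the following holds.
\begin{enumerate}
    \item[(a)] If $G$ is $3$-colorable, there is a map $\psi:V^t\to\Sigma^t$ that takes all values equally often, such that the coordinate vectors $f(\sigma,v)=e_{\psi(v)}$ satisfy $N(f)=1$.
    \item[(b)] If $G$ is far and $|f(\sigma,v)|_1\le B$ for all $\sigma$ and $v$, then $N(f)\le Bc_0^{t/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Color the six copies by the six color permutations of one proper coloring. Label each arc by the colors of its ends, and let $\psi$ do so coordinatewise. For $t=1$, the vector $f_{v,\theta}$ has two nonzero entries. Both equal $1$, and they have opposite bits $\sigma$ and the same color. So $f_{v,\theta}$ is orthogonal to every $d_{\theta,y}$ and is fixed by $\mK_\theta$. For general $t$, it is a tensor product of such vectors.

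(b) Consider the following game. The referee draws $v\in V$, $\theta\in\Theta$ and a bit $\sigma$ uniformly, and obtains $\sigma'$ by flipping $\sigma$ with probability $1/4$. The first player receives $(\sigma,\phi_\theta^\sigma v)$ and returns a label $\lambda$. The second receives $(v,\theta,\sigma')$ and returns a color. They win if this color is $\pi_{\theta,\sigma}(\lambda)$.

Let $\psi_0,\psi_1:V\to\Sigma$ be a strategy of the first player. Let $\epsilon$ be the probability of the event
\[
    \pi_{\theta,0}(\psi_0(v))\ne\pi_{\theta,1}(\psi_1(\phi_\theta v)).
\]
There are ten pairs (arc, end) at each vertex. Given their common vertex, $(v,o_0)$ and $(\phi_\theta v,o_1)$ are independent and uniform among these ten. Color each vertex by choosing one of its pairs at random and reading the color that $\psi_1$ gives to it. On average, an arc $v$ then has $2\epsilon$ ends whose color disagrees with $\psi_0(v)$. An arc with no such end is properly colored, so $2\epsilon\ge\gamma$.

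Given the second player's question, each value of $\sigma$ has probability at least $1/4$. The players therefore lose with probability at least $\epsilon/4\ge\gamma/8$. By Theorem~\ref{thm:raz}, the $t$-fold repetition has value at most $c_0^t$.

By convexity and homogeneity, it suffices to bound $N(f)$ when $f(\sigma,v)=\pm e_{\psi(\sigma,v)}$ for some map $\psi$ and arbitrary signs. For $t=1$, the entry of $\mK_\theta$ at $((\sigma,\lambda),(\sigma',\lambda'))$ vanishes unless $\pi_{\theta,\sigma}(\lambda)=\pi_{\theta,\sigma'}(\lambda')$. Its modulus is at most $3/4$ if $\sigma=\sigma'$, and at most $1/4$ otherwise. These bounds are the conditional probabilities of $\sigma'$ given $\sigma$. Expanding $|\mK_\theta f_{v,\theta}|_2^2=\langle f_{v,\theta},\mK_\theta f_{v,\theta}\rangle$ for general $t$, we obtain
\[
    N(f)^2\le\Pr\Big[\pi_{\theta,\sigma}\big(\psi(\sigma,\phi_\theta^\sigma v)\big)=\pi_{\theta,\sigma'}\big(\psi(\sigma',\phi_\theta^{\sigma'}v)\big)\Big],
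\]
where $(v,\theta,\sigma,\sigma')$ is drawn as in the repeated game. This is the winning probability when the first player answers by $\psi$ and the second answers with the colors on the right. Hence it is at most $c_0^t$.
\end{proof}

\subsection{A Code with Many Scales}
Lemma~\ref{lem:test}(b) needs a bound at every point, whereas a rank constraint only bounds an average. The next lemma passes from the second kind of bound to the first.

Fix an integer $J\ge2$, and put $\rho_0=1$ and $\rho_j=J^4\rho_{j-1}^2$ for $j\in[J]$. At \textbf{scale} $j$, draw a vector $\xi\in\RR^{\Sigma^t}$ with independent coordinates
\[
    \xi_\lambda=\begin{cases}1&\text{with probability }1/(\rho_j^2+1),\\ -\rho_j^{-2}&\text{otherwise.}\end{cases}
\]
The coordinates have mean zero and variance $\rho_j^{-2}$. Write $\EE^{(j)}$ for expectation at scale $j$. On the disjoint union $\Omega$ of the $J$ sample spaces, define a measure $\nu$ by
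\[
    \int F\,d\nu=\frac1J{\sum}_{j=1}^J\rho_j^2\,\EE^{(j)}F .
\]
All point masses are rational. After splitting each outcome into finitely many copies, we may therefore assume that all points of $\Omega$ have the same mass. We have
\begin{equation}\label{eq:moments}
    \int\xi\,d\nu=0,\qquad \int\xi\xi^\T d\nu=\mI,\qquad
    \int\one[\xi_\lambda=1]\,d\nu=\mu,\qquad
    \int\one[\xi_\lambda=1]\,\xi\,d\nu=\mu\,e_\lambda,
\end{equation}
where $\mu=\frac1J\sum_j\rho_j^2/(\rho_j^2+1)$ lies in $[1-1/J,1]$.

\begin{lemma}\label{lem:scales}
Let $X$ be a finite set and let $u:X\times\Omega\to[0,1]$ satisfy $\EE_x\int u(x,\cdot)\,d\nu\le1$. Then $f(x)=\int u(x,\cdot)\,\xi\,d\nu$ can be written as $f=f'+f''$, where
\[
    |f'(x)|_1\le\rho_J^3\sqrt J\quad\text{for all }x,
    \qquad \EE_x|f''(x)|_2^2\le9/J .
\]
\end{lemma}
\begin{proof}
See Section~\ref{proof:scales}.
\end{proof}
Note that neither bound depends on $t$.

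\subsection{Storing the Graph in the Singular Vectors}
The next lemma provides fixed linear combinations of slices that detect essentially only functions on $V$, and that compare them along the permutations $\phi_\theta$.

\begin{lemma}\label{lem:walks}
For every $\eta>0$, the following objects can be chosen independently of $G$:
\begin{itemize}
    \item disjoint finite sets $Z_0,Z_1$ of equal size, and a finite set $C$;
    \item a map $\theta:C\to\Theta$ that takes all values equally often;
    \item numbers $\chi_z(c)$ for $z\in Z_0\cup Z_1$ and $c\in C$, with all products $\chi_z(c)\chi_{z'}(c)$ rational, such that the functions $z\mapsto\chi_z(c)$ are orthonormal for the uniform probability on each of $Z_0$ and $Z_1$.
\end{itemize}
Given $G$, one can construct in polynomial time a multiple $h$ of $|V|$ and isometries $\mL_z,\mR_z$ of a common size, with $h$ columns and with $\mL_z\mR_z^\T$ rational, that have the properties below.

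Norm matrices by $\|\mX\|^2=\FN{\mX}^2/h$. Norm families indexed by $Z_\sigma$ by averaging the squared norms, and families indexed by $C$ by summing them. For $g:V\to\RR$, put $[g]=\diag(g)\otimes\mI_{h/|V|}$. For a family $\mX=(\mX_z)_{z\in Z_\sigma}$ of $h\times h$ matrices, put
\[
    (\Psi_\sigma\mX)_c=\EE_{z\in Z_\sigma}\,\chi_z(c)\,\mL_z\mX_z\mR_z^\T .
\]
Let $\Delta_\sigma$ be the orthogonal projection onto the constant families $\mX_z=[g]$. Then, for $\sigma\in\{0,1\}$:
\begin{enumerate}
    \item[(i)] $\|\Psi_\sigma\|\le1$ and $\|\Psi_\sigma-\Psi_\sigma\Delta_\sigma\|\le\eta$ in operator norm;
    \item[(ii)] $(\Psi_\sigma[g])_c=|C|^{-1/2}\,\iota_c\big(g\circ\phi_{\theta(c)}^\sigma\big)$, where $\iota_c$ is a linear map that does not depend on $\sigma$ and satisfies $\|\iota_c(g)\|^2=\EE_vg(v)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{proof:walks}.
\end{proof}

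\subsection{The Transform}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Choose $J\ge50/\delta$. Then choose $t$ with $\rho_J^3\sqrt J\,c_0^{t/2}\le J^{-1/2}$, and put $\eta=J^{-1/2}/t$. These choices depend only on $\delta$.

Take $t$-th tensor powers in Lemma~\ref{lem:walks}. For $\sigma\in\{0,1\}^t$, let $Z_\sigma=\prod_iZ_{\sigma_i}$. For $z\in Z_\sigma$ and $c\in C^t$, put
\[
    \chi_z(c)={\prod}_i\chi_{z_i}(c_i),\qquad
    \mL_z={\bigotimes}_i\mL_{z_i},\qquad
    \mR_z={\bigotimes}_i\mR_{z_i},\qquad H=h^t .
\]
The corresponding maps $\Psi_\sigma$, $\Delta_\sigma$ and $\iota_c$ are the tensor products of the original ones. So (ii) holds for functions on $V^t$, with $C^t$ in place of $C$. By telescoping, (i) holds with $t\eta$ in place of $\eta$.

\emph{The projection.}
Index the slices by the triples $k=(\sigma,z,\omega)$ with $\sigma\in\{0,1\}^t$, $z\in Z_\sigma$ and $\omega\in\Omega$. Let $n$ be their number. Give $\RR^n$ the inner product $\EE_\sigma\EE_z\int yy'\,d\nu$, which is a multiple of the standard one. Define
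\[
    (\Gamma y)_c(\sigma,\lambda)=2^{-t/2}\,\EE_{z\in Z_\sigma}\int\chi_z(c)\,\xi_\lambda(\omega)\,y(\sigma,z,\omega)\,d\nu(\omega),
    \qquad c\in C^t,\ \lambda\in\Sigma^t .
\]
These numbers are the coefficients of $y$ in an orthonormal system, so $\Gamma\Gamma^*=\mI$. Consequently
\[
    \mPi=\Gamma^*\Big({\bigoplus}_{c\in C^t}\mK_{\theta(c)}\Big)\Gamma
\]
is an orthogonal projection. It is nonzero, has rational entries, and does not depend on $G$. It annihilates constant vectors by \eqref{eq:moments}, so $\mPi\ne\mI$.

\emph{The instance.}
For $k=(\sigma,z,\omega)$, put
\[
    \mL_k=\mL_z,\qquad \mR_k=\mR_z,\qquad s_k=6^{-t}H\cdot\#\{\lambda:\xi_\lambda(\omega)=1\}.
\]
The number $s_k$ is an integer because $6$ divides $|V|$. Since $t$ and $n$ are constants, the construction takes polynomial time.

Norm a tensor with slices $\mX_k$ by $\|\tens X\|^2=\EE_\sigma\EE_z\int H^{-1}\FN{\mX_k}^2\,d\nu$. By \eqref{eq:moments} we have $\EE_\sigma\EE_z\int(s_k/H)\,d\nu=\mu$. All slices have the same mass, so
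\begin{equation}\label{eq:norms}
    \FN{\tens X}^2=(s/\mu)\,\|\tens X\|^2 .
\end{equation}

\emph{Reduction to the test.}
Let $\mat0\preceq\mP_k\preceq\mI$ with $\sum_k\tr\mP_k=s$, and define
\[
    \mX^{\sigma,\lambda}_z=\int\xi_\lambda(\omega)\,\mP_{\sigma,z,\omega}\,d\nu(\omega).
\]
Bessel's inequality and the bound $\FN{\mP_k}^2\le\tr\mP_k$ give $\EE_\sigma\sum_\lambda\|\mX^{\sigma,\lambda}\|^2\le\mu\le1$. Applying $\Gamma$ to every tube of $\tQ$ gives
\[
    (\Gamma\tQ)_c(\sigma,\lambda)=2^{-t/2}(\Psi_\sigma\mX^{\sigma,\lambda})_c .
\]

The coordinates of $\RR^H$ are divided into equal blocks indexed by $v\in V^t$. Let $u(\sigma,v,\omega)$ be the mean diagonal entry of $\mP_{\sigma,z,\omega}$ in the block $v$, averaged over $z\in Z_\sigma$. Then $0\le u\le1$ and $\EE_{\sigma,v}\int u\,d\nu=\mu$. Moreover,
\[
    \Delta_\sigma\mX^{\sigma,\lambda}=[f(\sigma,\cdot)_\lambda],
    \qquad\text{where}\quad f(\sigma,v)=\int u(\sigma,v,\cdot)\,\xi\,d\nu .
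\]

By (i), replacing every $\mX^{\sigma,\lambda}$ by $\Delta_\sigma\mX^{\sigma,\lambda}$ changes $\Gamma\tQ$ by at most $t\eta$ in norm. By (ii), the entry at $(c,\sigma,\lambda)$ becomes $2^{-t/2}|C|^{-t/2}$ times the image under $\iota_c$ of the function $v\mapsto f_{v,\theta(c)}(\sigma,\lambda)$. The map $\iota_c$ preserves norms and does not depend on $(\sigma,\lambda)$, and $\theta(c)$ is uniform in $\Theta^t$. So applying $\bigoplus_c\mK_{\theta(c)}$ to the modified family gives a family of norm exactly $N(f)$. Since $\Gamma^*$ preserves norms,
\begin{equation}\label{eq:transfer}
    \big|\,\|\tQ\times_3\mPi\|-N(f)\,\big|\le t\eta .
\end{equation}
The left side is zero if every $\mX^{\sigma,\lambda}$ is fixed by $\Delta_\sigma$.

\emph{Proof of (a).}
Take $\psi$ from Lemma~\ref{lem:test}(a), and let $\mP_{\sigma,z,\omega}=[g_\omega]$ with $g_\omega(v)=\one[\xi_{\psi(v)}(\omega)=1]$. This is a projection of rank $s_k$, because $\psi$ takes all values equally often. Every $\mX^{\sigma,\lambda}$ is fixed by $\Delta_\sigma$, and $f(\sigma,v)=\mu\,e_{\psi(v)}$ by \eqref{eq:moments}. Hence $\|\tQ\times_3\mPi\|=\mu$. By \eqref{eq:norms},
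\[
    \FN{\tQ\times_3\mPi}^2=\mu s\ge(1-\delta)s .
\]

\emph{Proof of (b).}
Split $f=f'+f''$ by Lemma~\ref{lem:scales}, with $x=(\sigma,v)$. Lemma~\ref{lem:test}(b) and the choice of $t$ give $N(f')\le J^{-1/2}$, and we have $N(f'')\le3J^{-1/2}$. By \eqref{eq:transfer}, $\|\tQ\times_3\mPi\|\le5J^{-1/2}$. Since $\mu\ge1/2$, \eqref{eq:norms} gives
\[
    \FN{\tQ\times_3\mPi}^2\le50s/J\le\delta s . \qedhere
\]
\end{proof}

\section{Practical Implications}

Fix one of the three notions of rank. For a rational transform $\mM$, let $\operatorname{apx}(\mM)$ be the infimum of the approximation factors that polynomial-time algorithms can guarantee under $\mM$. Truncation can be carried out to any fixed relative accuracy in polynomial time. Proposition~\ref{prop:upper} and Theorem~\ref{thm:main} therefore give the exact threshold.

\begin{corollary}
If $\mathrm P\ne\mathrm{NP}$, then for every real $\kappa\ge1$,
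\[
    \sup\{\operatorname{apx}(\mM):\kappa(\mM)\le\kappa\}=\kappa ,
\]
where the supremum is over rational transforms of all sizes.
\end{corollary}

Thus refining the truncation by polynomially many steps of alternating least squares, or by a convex relaxation, cannot improve the bound of Proposition~\ref{prop:upper} for all transforms. This applies even to nearly orthogonal transforms: not even one percent of the excess $\kappa-1$ can be removed.

The hardness is stable under changes of the transform. Let $\mM$ be as in Theorem~\ref{thm:main}, and let $\mat D$ and $\mat B$ be invertible and rational, with $\mat D$ diagonal. The map $\tens X\mapsto\tens X\times_3\mat B^{-1}$ turns ranks under $\mM$ into ranks under $\mat D\mM\mat B$, and distorts ratios of norms by at most $\kappa(\mat B)$. So approximation under $\mat D\mM\mat B$ is NP-hard within any factor below $(\kappa-\varepsilon)/\kappa(\mat B)$.

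The construction also applies to matrices under general quadratic weights, in the sense of~\cite{MMH}. If a Euclidean norm lies between $\kappa^{-1}\FN{\cdot}$ and $\FN{\cdot}$, then the ordinary truncated SVD is within a factor $\kappa$ of the best approximation in that norm. For a matrix $\mX$ with $n\times n$ square blocks of equal size, let $\operatorname{bd}(\mX)$ be the tensor of its diagonal blocks. Define
\[
    \|\mX\|_{\mPi}^2=\FN{\mX}^2-(1-\kappa^{-2})\FN{\operatorname{bd}(\mX)\times_3\mPi}^2 .
\]
This is such a norm.

\begin{corollary}\label{cor:matrix}
Let $\kappa$, $\varepsilon$ and $\mPi$ be as in the proof of Theorem~\ref{thm:main}. Given a rational matrix $\mA$ and an integer $r$, it is NP-hard to approximate $\min_{\rank(\mY)\le r}\|\mA-\mY\|_{\mPi}$ within a factor $\kappa-\varepsilon$.
\end{corollary}
\begin{proof}
Let $\mL=\bigoplus_k\mL_k$, $\mR=\bigoplus_k\mR_k$, $\mA=\mL\mR^\T$ and $r=nH-s$. If $G$ is $3$-colorable, a block diagonal approximant attains the bound in \eqref{eq:yes}.

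Suppose that $G$ is far and $\rank(\mY)\le r$. Choose an orthogonal projection $\mP$ of rank $s$ with $\mL^\T\mY\mR\mP=\mat0$, and put $\mat Q=\mL\mP\mR^\T$. Then $\langle\mat Q,\mA-\mY\rangle_F=s$. The diagonal blocks of $\mP$ satisfy the hypotheses of Lemma~\ref{lem:gap}(b). So the squared dual norm of $\mat Q$ is
\[
    \FN{\mat Q}^2+(\kappa^2-1)\FN{\operatorname{bd}(\mat Q)\times_3\mPi}^2\le(1+\kappa^2\delta)s ,
\]
and the bound in \eqref{eq:no} follows.
\end{proof}

These are worst-case statements. The tube length in Theorem~\ref{thm:main} is a very large constant, and the target rank grows with the slices. We do not determine $\operatorname{apx}(\mM)$ for an arbitrary given transform, and Corollary~\ref{cor:matrix} does not cover entrywise weights.

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:scales}}\label{proof:scales}
\begin{proof}
Fix $x$ and a scale $j$. The coordinates of $\zeta=\rho_j\xi$ are independent, with mean zero and variance one, and $|\zeta_\lambda|\le\rho_j$. Put $g_j=\EE^{(j)}[u\zeta]$ and $\bar u_j=\EE^{(j)}u$. Then $f=\frac1J\sum_j\rho_jg_j$, and $|g_j|_2\le1$ by Bessel's inequality.

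Let $\vartheta=\rho_J^{-2}J^{-1/2}$. Write $g_j=g_j'+g_j''$, where $g_j'$ retains the coordinates of modulus greater than $\vartheta$. Put $f'=\frac1J\sum_j\rho_jg_j'$ and $f''=f-f'$. Since $|g_j'|_1\le1/\vartheta$, we have $|f'|_1\le\rho_J/\vartheta=\rho_J^3\sqrt J$.

For $g=g_j''$, independence and the bound $\EE^{(j)}\zeta_\lambda^4\le\rho_j^2$ give
\[
    \EE^{(j)}\langle g,\zeta\rangle^4\le3|g|_2^4+\rho_j^2\vartheta^2|g|_2^2 .
\]
If $|g|_2\ge\rho_j\vartheta$, the right side is at most $4|g|_2^4$. H\"older's inequality and $u^{4/3}\le u$ then give
\[
    |g|_2^2=\EE^{(j)}\big[u\langle g,\zeta\rangle\big]\le\sqrt2\,\bar u_j^{3/4}|g|_2 .
\]
So in every case $|g_j''|_2\le\sqrt2\,\bar u_j^{3/4}+\rho_j\vartheta$. With $F_j=\rho_j\bar u_j^{3/4}$, we obtain
\begin{equation}\label{eq:flat}
    |f''|_2\le\frac{\sqrt2}{J}{\sum}_jF_j+J^{-1/2}.
\end{equation}

Now let $x$ vary. The hypothesis says that $\sum_j\rho_j^2\,\EE_x\bar u_j\le J$. Hence $\sum_j\EE_xF_j^2\le J$ and $\EE_x\bar u_j\le J\rho_j^{-2}$. For $i<j$, the bound $F_i\le\rho_i$ and Jensen's inequality give
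\[
    \EE_xF_iF_j\le\rho_i\rho_j\big(J\rho_j^{-2}\big)^{3/4}=J^{3/4}\rho_i\rho_j^{-1/2}\le1/J .
\]
Therefore $\EE_x\big(\frac1J\sum_jF_j\big)^2\le2/J$. By \eqref{eq:flat}, $(\EE_x|f''|_2^2)^{1/2}\le3J^{-1/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walks}}\label{proof:walks}
Choose a prime $q$ with $|V|<q\le2|V|$, and let $h=|V|(q+1)$. Let $\mathcal D$ be the space of the matrices $[g]$. We first construct the steps of the walks.

\begin{lemma}\label{lem:expander}
One can construct in polynomial time signed permutation matrices $\mat G_\theta$ of order $h$, indexed by $\theta\in\Theta$ and commuting with $\mathcal D$, with the following property. The map $\Phi(\mX)=\EE_\theta\,\mat G_\theta\mX\mat G_\theta^\T$ is self-adjoint, and its norm on $\mathcal D^\perp$ is at most $1-\gamma_0$, where $\gamma_0>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Identify $V$ with a subset of $\mathbb F_q$, and index $\RR^{q+1}$ by the projective line over $\mathbb F_q$. Let $\mat T$ and $\mat S$ be the permutation matrices of $x\mapsto x+1$ and $x\mapsto-1/x$. Let $\mat Z$ be a diagonal sign matrix of trace zero, which exists because $q+1$ is even. Put
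\[
    \mat B_1=\mI\otimes\mat T,\qquad \mat B_2=\mI\otimes\mat S,\qquad
    \mat B_3=\mI\otimes\mat Z,\qquad \mat B_4={\bigoplus}_{v\in V}\mat T^v .
\]
These matrices commute with $\mathcal D$. Given $\mX$, let $\epsilon=\max_j\|\mX\mat B_j-\mat B_j\mX\|$. We claim that $\mX$ is within $O(\epsilon)$ of $\mathcal D$, with an absolute implied constant.

The group $SL_2(\mathbb F_q)$ is doubly transitive on the projective line. By Theorem~\ref{thm:selberg}, applied to its action by conjugation, $\mX$ is within $C_0\epsilon$ of a matrix $\mX_1\otimes\mI+\mX_2\otimes\mat J$, where $\mat J$ projects onto the constant vectors. Since $\tr\mat Z=0$, the commutator of this matrix with $\mat B_3$ has norm $\sqrt2\,\|\mX_2\otimes\mat J\|$. Thus $\mX$ is within $O(\epsilon)$ of $\mX_1\otimes\mI$.

The commutator of $\mX_1\otimes\mI$ with $\mat B_4$ has blocks $(\mX_1)_{v,v'}(\mat T^{v'}-\mat T^v)$. For $v\ne v'$ we have $\FN{\mat T^{v'}-\mat T^v}^2=2q\ge q+1$. So the off-diagonal part of $\mX_1\otimes\mI$ has norm $O(\epsilon)$, which proves the claim.

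Let the twenty matrices $\mat G_\theta$ consist of the four $\mat B_j$, their four inverses and twelve copies of $\mI$. Then $\Phi$ is self-adjoint and positive semidefinite, and it fixes $\mathcal D$. The lemma follows from the claim and the identity
\[
    \langle\mX,\mX-\Phi\mX\rangle=\tfrac1{20}{\sum}_j\|\mX\mat B_j-\mat B_j\mX\|^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
Choose integers $D\ge2$ and $\ell\ge1$ with
\[
    \sqrt{3/D}+\sqrt{2/(\gamma_0\ell)}\le\eta .
\]
Let $\mat F_\theta$ be the permutation matrix with ones at the positions $(v,\phi_\theta v)$, tensored with $\mI_{q+1}$. Then $\mat F_\theta[g]=[g\circ\phi_\theta]\mat F_\theta$.

A \textbf{word} is an element $w\in\Theta^{2\ell-1}$. Its matrix is the orthogonal matrix
\[
    \mW(w)=\mat G_{w_1}\cdots\mat G_{w_{\ell-1}}\;\mat F_{w_\ell}\;\mat G_{w_{\ell+1}}\cdots\mat G_{w_{2\ell-1}} .
\]
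For $0\le i<2\ell$, write $\mW(w)=\mW_{\le i}(w)\mW_{>i}(w)$, where $\mW_{\le i}(w)$ is the product of the first $i$ factors.

\emph{The construction.}
Let $Z_\sigma$ consist of all $z=(i,\alpha,\beta,x,y)$, where $\sigma\ell\le i<(\sigma+1)\ell$, each of $\alpha$ and $\beta$ is a list of $D$ words, and $x,y\in\{\pm1\}^D$. For $a,b\in[D]$, let $w_z(a,b)$ be the word that takes its first $i$ letters from $\alpha_a$ and its remaining letters from $\beta_b$. Define
\begin{gather*}
    C=[D]^2\times\Theta^{2\ell-1},\qquad \theta(a,b,w)=w_\ell,\qquad
    \chi_z(a,b,w)=|\Theta|^{\ell-1/2}\,x_ay_b\,\one[w_z(a,b)=w],\\
    \mL_z=D^{-1/2}{\sum}_a x_a\,e_a\otimes\mW_{\le i}(\alpha_a),\qquad
    \mR_z=D^{-1/2}{\sum}_b y_b\,e_b\otimes\mW_{>i}(\beta_b)^\T .
\end{gather*}
The matrices $\mL_z,\mR_z\in\RR^{Dh\times h}$ are isometries, and the rationality claims are clear.

For each fixed $i$, the word $w_z(a,b)$ is uniform, so each function $z\mapsto\chi_z(a,b,w)$ has norm one. Two of these functions with different pairs $(a,b)$ are orthogonal because of the signs. Two with the same pair have disjoint supports. So the functions are orthonormal, and Bessel's inequality gives $\|\Psi_\sigma\|\le1$.

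\emph{Families that depend only on $i$.}
Let $\mX_z=\mX_i$. Averaging over the signs leaves only the block $(a,b)$, and we get
\begin{equation}\label{eq:level}
    (\Psi_\sigma\mX)_{(a,b,w)}=|C|^{-1/2}\;e_ae_b^\T\otimes\frac1\ell{\sum}_i\mW_{\le i}(w)\,\mX_i\,\mW_{>i}(w).
\end{equation}
The product $\mW_{\le i}(w)$ contains the factor $\mat F_{w_\ell}$ exactly when $\sigma=1$, and all its other factors commute with $\mathcal D$. Hence
\[
    \mW_{\le i}(w)\,[g]\,\mW_{>i}(w)=[g\circ\phi_{w_\ell}^\sigma]\,\mW(w).
\]
This proves (ii), with $\iota_{(a,b,w)}(g)=e_ae_b^\T\otimes[g]\mW(w)$.

All factors between two positions $i,i'$ of the same $Z_\sigma$ are matrices $\mat G_\theta$ with independent uniform indices. Expanding the square in \eqref{eq:level} therefore gives
\[
    \|\Psi_\sigma\mX\|^2=\frac1{\ell^2}{\sum}_{i,i'}\big\langle\mX_i,\Phi^{|i-i'|}\mX_{i'}\big\rangle .
\]
The components of the $\mX_i$ in $\mathcal D$ contribute $\|\Delta_\sigma\mX\|^2$. By Lemma~\ref{lem:expander} and the bound $\sum_{i'}(1-\gamma_0)^{|i-i'|}\le2/\gamma_0$, the components in $\mathcal D^\perp$ contribute at most $\frac{2}{\gamma_0\ell}\|\mX\|^2$. Thus
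\begin{equation}\label{eq:mix}
    \|\Psi_\sigma\mX\|^2\le\frac2{\gamma_0\ell}\|\mX\|^2
    \qquad\text{if $\mX_z$ depends only on $i$ and $\Delta_\sigma\mX=0$.}
\end{equation}

\emph{Families with mean zero for every $i$.}
We claim that such a family satisfies
\begin{equation}\label{eq:rigid}
    \|\Psi_\sigma\mX\|^2\le\frac3D\|\mX\|^2 .
\end{equation}
By Jensen's inequality, it suffices to prove this with $i$ fixed in all averages. Splitting each matrix $(\Psi_\sigma\mX)_{(a,b,w)}$ into its blocks $(a',b')$, the left side becomes
\[
    \frac1{D^2}\sum_{a,b,a',b'}\EE\,\Big\|\,\EE\big[x_ax_{a'}y_by_{b'}\,\mW_{\le i}(\alpha_{a'})\,\mX_z\,\mW_{>i}(\beta_{b'})\ \big|\ w_z(a,b)\big]\Big\|^2 .
\]
Conditioning on more information can only increase each term.

If $(a',b')\ne(a,b)$, condition on all of $\alpha$ and $\beta$. The two orthogonal matrices become constant and drop out of the norm. What remains is the Fourier coefficient of $\mX_z$, as a function of the signs, at the nonconstant character $x_ax_{a'}y_by_{b'}$. Each character arises from at most $2D$ quadruples. By Parseval's identity, these terms sum to at most $2D\|\mX\|^2$.

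If $(a',b')=(a,b)$, condition on $\alpha_a$ and $\beta_b$. The orthogonal matrices again drop out, leaving $\EE[\mX_z\mid\alpha_a,\beta_b]$. Write this as $\mat U_a+\mat V_b+\mat N_{a,b}$, where $\mat U_a=\EE[\mX_z\mid\alpha_a]$ and $\mat V_b=\EE[\mX_z\mid\beta_b]$. The words are independent and $\mX$ has mean zero. So all the $\mat U_a$, $\mat V_b$ and $\mat N_{a,b}$ are projections of $\mX$ onto mutually orthogonal subspaces. Each occurs for at most $D$ pairs $(a,b)$, so these terms sum to at most $D\|\mX\|^2$. This proves \eqref{eq:rigid}.

Finally, let $\Delta_\sigma\mX=0$. Write $\mX$ as the sum of its conditional mean given $i$ and a remainder. Both parts have norm at most $\|\mX\|$. The first satisfies \eqref{eq:mix} and the second satisfies \eqref{eq:rigid}. By the choice of $D$ and $\ell$, we get $\|\Psi_\sigma\mX\|\le\eta\|\mX\|$, which completes the proof of (i).
\end{proof}

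\end{document}
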